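\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DC}{\mathbf{DC}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ssd}{\succeq_{SSD}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Robustly stable stochastic cooperative games and approximation of the SSD-core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which stochastic TU-games have a nonempty core whatever the risk aversion of the players, and how far such a game can be from having a nonempty SSD-core. For integrable values and regular convex preferences respecting second-order stochastic dominance (SSD), the core is nonempty for every preference profile if and only if all expected shortfall games are balanced. Under uniform distributions, this means that the mean game and the lower bound game are balanced, a condition which Ryz\'ak and \v{C}ern\'y found necessary but not sufficient for the SSD-core. Our main result is that if a game is stable in this sense and its values are nonnegative, then one payoff, chosen without knowing the preferences, gives every coalition a fraction $1/e$ of its value in the sense of SSD. No larger constant works for all numbers of players. With affine payoffs and nonnegative risk shares, the best fraction is $1/n$ for $n$ players, and it is $3/4$ under nonnegative uniform distributions. We apply the results to newsvendors with uniform demands.
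\end{abstract}

\end{frontmatter}

\section{Introduction}

When the values of coalitions are random, the stability of cooperation depends on the attitudes of the players towards risk, and these are seldom known. \cite{RC} proposed the \emph{SSD-core} for this situation. It consists of the payoffs under which the total of every coalition dominates its value in the sense of second-order stochastic dominance (SSD). For uniformly distributed values and affine payoffs, they showed that nonemptiness of the SSD-core forces two classical games, the mean game and the lower bound game, to be balanced. The converse fails, although it holds if the lower bound game is convex.

Robustness can also be understood in a weaker way. Instead of one payoff serving all risk-averse players, we may ask that each profile of risk-averse players has some payoff which no coalition blocks. We call such games \emph{robustly stable}. Which games are robustly stable? And how much is lost in such a game if the payoff must be fixed before the preferences are known?

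Earlier work mostly treats a given preference profile. \cite{SBDT} characterized nonemptiness of the core for players who maximize quantiles. \cite{SB} proved nonemptiness for convex stochastic games, where convexity is defined through the preferences, and studied certainty equivalents. See \cite{GL} for a survey. Results covering whole classes of preferences are known when the value of a coalition is the sum of the endowments of its members. This is the case of exchange economies (\cite{Scarf}), of risk allocation games with a coherent risk measure (\cite{CHK}), and of risk-sharing pools with convex risk measures (\cite{BL}). In that setting the endowments themselves lie in the SSD-core, so the two kinds of robustness cannot be told apart. To our knowledge, neither question has been studied for general stochastic games.

In this paper, we answer both. Our players have convex preferences which respect SSD and satisfy mild regularity conditions. A game with integrable values turns out to be robustly stable exactly when its \emph{tail games}, which evaluate every coalition by its worst outcomes of a given total probability, are all balanced. The proof follows the argument of \cite{Scarf} for exchange economies, applied to a comonotone coupling of the values. For uniform distributions, the criterion is the necessary condition of \cite{RC}, which thereby obtains an exact meaning.

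Our main result concerns the second question. Every robustly stable game with nonnegative values has a payoff under which each coalition $S$ dominates $v(S)/e$. The payoff cuts the value of the grand coalition into layers and shares each layer according to the core of a suitable tail game. No constant larger than $1/e$ works for all numbers of players, even with arbitrary payoffs. The number $e$ has the same origin as in randomized online bidding, and our example adapts the lower bound of \cite{CKNY} for incremental medians. The positive result needs more than the nested solutions built there, because the allocation must be convex, and not only monotone, in the probability level.

In summary, we characterize robust stability and determine the worst-case gap between it and the SSD-core for nonnegative games. We also determine the gap for the affine payoffs of \cite{RC}, both in general and for uniform distributions, and we interpret the results for newsvendors with uniform demands.

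\section{Model and robust stability}

All random variables are integrable and live on an atomless probability space, and $U$ is uniform on $(0,1)$. A \emph{stochastic TU-game} $(N,v)$ with $N=\{1,\dots,n\}$ assigns a random variable $v(S)$ to every $S\subseteq N$, with $v(\emptyset)=0$. It is \emph{nonnegative} if every $v(S)$ is. We write $x(S)=\sum_{i\in S}x_i$ and $\mu_S=\E[v(S)]$, and $X\ssd Y$ means that $\E[u(X)]\geq\E[u(Y)]$ for all nondecreasing concave $u\colon\R\to\R$.

\begin{defn}[Divisions]
A \emph{division} of $v(S)$ is a random vector $(y_i)_{i\in S}$ with $y(S)=v(S)$. It is \emph{of type $(d,r)$} if $y_i=d_i+r_i(v(S)-\mu_S)$, where $d(S)=\mu_S$, $r\geq0$ and $r(S)=1$.
\end{defn}

\begin{defn}[SSD-core and its approximation]
The \emph{SSD-core} $\DC(v)$ is the set of random vectors $x$ such that $x(N)$ is distributed as $v(N)$ and $x(S)\ssd v(S)$ for all $S$. For a nonnegative game and $\gamma\in(0,1]$, the set $\DC_\gamma(v)$ is defined in the same way with the conditions $x(S)\ssd\gamma\, v(S)$.
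\end{defn}

\begin{defn}[Risk-averse profile]\label{def:profile}
A \emph{risk-averse profile} for $(N,v)$ consists of functionals $\varphi_i\colon L^1\to[-\infty,\infty)$, $i\in N$, such that
\begin{itemize}
\item $X\ssd Y$ implies $\varphi_i(X)\geq\varphi_i(Y)$,
\item the sets $\{X:\varphi_i(X)\geq w\}$, $w\in\R$, are convex and closed in $L^1$,
\item $\varphi_i(b)\to-\infty$ as the constant $b$ tends to $-\infty$,
\item $\varphi_i(v(S)/|S|)>-\infty$ whenever $i\in S$.
\end{itemize}
\end{defn}

The first three conditions hold for $\varphi_i=\E[u_i(\cdot)]$ with $u_i$ concave, nondecreasing and nonconstant, where closedness follows from Fatou's lemma. They also hold for the tail means $L_t/t$ introduced below.

\begin{defn}[Robust stability]
Given a profile, a nonempty coalition $S$ \emph{blocks} a division $x$ of $v(N)$ if some division $y$ of $v(S)$ has $\varphi_i(y_i)>\varphi_i(x_i)$ for all $i\in S$. The game is \emph{robustly stable} if every risk-averse profile admits an unblocked division of $v(N)$.
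\end{defn}

This is the notion of blocking used by \cite{SBDT}, who allow only divisions of type $(d,r)$. Theorem~\ref{thm:ls} covers their model as well.

Let $F_X$ and $q_X$ be the distribution function and the quantile function of $X$, and put $L_t(X)=\int_0^tq_X(s)\,ds$. Up to sign, $L_t/t$ is the expected shortfall at level $t$. The next lemma collects known facts. For (a)--(d) see \cite{FS}. Part (e) is due to \cite{Strassen}, and (f) is the comonotone improvement theorem of \cite{LM} in the version of \cite{LR}.

\begin{lemma}[Properties of SSD]\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(a)] $X\ssd Y$ if and only if $L_t(X)\geq L_t(Y)$ for all $t\in[0,1]$.
\item[(b)] $L_t(X)=\min\{\E[X\one_A]:\Prob(A)=t\}$. For $t\in(0,1)$, also $L_t(X)=\max_{b\in\R}\,(tb-\E[(b-X)^+])$, with the maximum attained at $b=q_X(t)$.
\item[(c)] $L_t$ is additive on nondecreasing functions of a common random variable.
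\item[(d)] If $X\geq0$, then $L_t(X)=\int_0^\infty(t-F_X(\kappa))^+\,d\kappa$.
\item[(e)] If $X\ssd Y$, there are $X',Y'$, distributed as $X$ and $Y$ respectively, with $\E[Y'\mid X']\leq X'$.
\item[(f)] If $Y=\sum_iy_i$, there are nondecreasing $1$-Lipschitz functions $f_i$ summing to the identity with $f_i(Y)\ssd y_i$ for all $i$.
\end{enumerate}
\end{lemma}

We end the section with tools from classical cooperative game theory. The core of a classical TU-game $(N,w)$ is denoted by $\core(w)$, and the game is \emph{balanced} if $\core(w)\neq\emptyset$. A collection $\B$ of nonempty coalitions is \emph{balanced} with weights $\lambda_S>0$ if $\sum_{S\in\B}\lambda_S\one_S=\one_N$. By \cite{Bondareva} and \cite{Shapley}, $w$ is balanced if and only if $\sum_{S\in\B}\lambda_Sw(S)\leq w(N)$ for all balanced collections. It suffices to check the minimal ones, and their vectors $\one_S$ are linearly independent. In particular, balanced games form a closed convex cone.

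\begin{thm}[\cite{Scarf}]\label{thm:scarf}
For every nonempty $S\subseteq N$, let $V(S)\subseteq\R^S$ be nonempty and closed under decreasing coordinates, and let $V(S)\cap[-M,\infty)^S$ be compact for every $M$. Suppose that $w\in V(N)$ whenever $w|_S\in V(S)$ for all $S$ in some balanced collection. Then there is $w\in V(N)$ such that no $V(S)$ contains a vector exceeding $w|_S$ in every coordinate.
\end{thm}

\begin{defn}[Tail games]
For $t\in(0,1]$, the \emph{tail game} $(N,L_t)$ of $(N,v)$ is given by $L_t(S)=L_t(v(S))$. For $t=1$ it is the \emph{mean game} $(N,\mu)$.
\end{defn}

We abbreviate $F_{v(S)}$ and $q_{v(S)}$ to $F_S$ and $q_S$.

\section{Analysis of robustly stable games}

Theorem~\ref{thm:char} characterizes robust stability, and Example~\ref{ex:three} separates it from nonemptiness of the SSD-core. The main result consists of Theorem~\ref{thm:main}, which gives the guarantee $1/e$ for nonnegative games, and Theorem~\ref{thm:sharp}, which shows that the constant is optimal. Payoffs of type $(d,r)$ are treated at the end of the section.

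We begin with two lemmas. The first explains the role of dominance. A coalition whose total dominates $Y$ can match any way of sharing $Y$, whoever its members are.

\begin{lemma}\label{lem:transfer}
If $X\ssd Y=\sum_{i=1}^ky_i$, then there are $x_1,\dots,x_k$ summing to $X$ with $x_i\ssd y_i$ for all $i$.
\end{lemma}
\begin{proof}
Take $X',Y'$ and $f_i$ from Lemma~\ref{lem:facts}(e),(f), and define functions $g_i$ by
\[
g_i(X')=\E[f_i(Y')\mid X']+\tfrac1k\left(X'-\E[Y'\mid X']\right).
\]
These variables sum to $X'$, and $g_i(X')\ssd f_i(Y')\ssd y_i$ by Jensen's inequality. Put $x_i=g_i(X)$.
\end{proof}

\begin{lemma}\label{lem:common}
Let all players of a risk-averse profile use the same concave functional $\varphi$, with $\varphi(X+b)=\varphi(X)+b$ for constants $b$. If some division of $v(N)$ cannot be blocked by divisions of type $(d,r)$, then the game $w(S)=|S|\,\varphi(v(S)/|S|)$ is balanced.
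\end{lemma}
\begin{proof}
Let $x$ be such a division and $z_i=\varphi(x_i)$. As singletons do not block, $z$ is finite, and concavity gives $z(N)\leq w(N)$. If $z(S)<w(S)$, then $S$ blocks by $y_i=z_i+(v(S)-z(S))/|S|$. Hence $z\in\core(w)$.
\end{proof}

\begin{thm}[Characterization of robust stability]\label{thm:char}
For a stochastic TU-game $(N,v)$, the following are equivalent:
\begin{enumerate}
\item[(i)] $(N,v)$ is robustly stable.
\item[(ii)] $\core(L_t)\neq\emptyset$ for all $t\in(0,1]$.
\item[(iii)] $v(N)\ssd\sum_{S\in\B}\lambda_Sq_S(U)$ for every balanced collection $\B$ with weights $\lambda$.
\item[(iv)] For all nondecreasing concave $u_1,\dots,u_n$, the game
\[
w_u(S)=\sup\Big\{\sum_{i\in S}\E[u_i(y_i)]: y\text{ is a division of }v(S)\Big\}
\]
is balanced whenever its values are finite.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:facts}(a),(c), condition (iii) says that $\sum_S\lambda_SL_t(S)\leq L_t(N)$ for all $t$ and all balanced collections, which is (ii). Lemma~\ref{lem:common} with $\varphi=L_t/t$ shows that (i) implies (ii).

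Assume (iii). Let $\B$ be balanced and let $y^S$ be a division of $v(S)$ for each $S\in\B$. With the functions $f_i^S$ of Lemma~\ref{lem:facts}(f), put $\hat y^S_i=f_i^S(q_S(U))$. Then $\hat y_i^S\ssd y_i^S$, and the convex combinations $\sum_{S\ni i}\lambda_S\hat y_i^S$, $i\in N$, sum to $\sum_S\lambda_Sq_S(U)$. Lemma~\ref{lem:transfer} yields a division $x$ of $v(N)$ with
\begin{equation}\label{eq:pool}
x_i\ssd\sum_{S\in\B,\,S\ni i}\lambda_S\hat y_i^S\qquad\text{for all }i\in N.
\end{equation}
By concavity, $\E[u_i(x_i)]\geq\sum_{S\ni i}\lambda_S\E[u_i(y_i^S)]$. Summing over $i$ and taking suprema gives (iv).

To derive (i), fix a profile. Let $V(S)$ be the set of $w\in\R^S$ such that some division $y$ of $v(S)$ has $\varphi_i(y_i)\geq w_i$ for all $i\in S$. It is nonempty and closed under decreasing coordinates. If $w\geq-M$, then $\varphi_i(\E[y_i])\geq\varphi_i(y_i)\geq-M$, so the means $\E[y_i]$ are bounded from below in terms of $M$. As they sum to $\mu_S$, they are bounded from above too, and so is $w$. By Lemma~\ref{lem:facts}(f), we may take $y_i=f_i(v(S))$ with $f_i$ being $1$-Lipschitz, and then $|f_i(0)|\leq|\E[y_i]|+\E|v(S)|$. By the Arzel\`a--Ascoli theorem and dominated convergence, every sequence of such divisions has a subsequence converging in $L^1$. The upper level sets of $\varphi_i$ are closed, so $V(S)\cap[-M,\infty)^S$ is compact.

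Suppose that $w|_S\in V(S)$ is witnessed by $y^S$ for all $S\in\B$. Then $\varphi_i(\hat y_i^S)\geq w_i$, and \eqref{eq:pool} together with convexity of the upper level sets gives $w\in V(N)$. Theorem~\ref{thm:scarf} thus applies, and a division witnessing the resulting $w\in V(N)$ is unblocked. This proves (i).

Finally, assume (iv). Fix $t\in(0,1)$ and a minimal balanced collection $\B$. By linear independence, there is $b\in\R^n$ with $b(S)=q_S(t)$ for all $S\in\B$. Let $u_i(s)=-(b_i-s)^+$. Then $w_u(S)=-\E[(b(S)-v(S))^+]$, because the positive part is subadditive and $y_i=b_i+(v(S)-b(S))/|S|$ attains the bound. By Lemma~\ref{lem:facts}(b),
\[
\sum_{S\in\B}\lambda_SL_t(S)=\sum_{S\in\B}\lambda_S\big(tb(S)+w_u(S)\big)\leq tb(N)+w_u(N)\leq L_t(N).
\]
The case $t=1$ follows by continuity, so (ii) holds.
\end{proof}

\begin{corollary}\label{cor:dc}
If $\DC(v)\neq\emptyset$, then $(N,v)$ is robustly stable. For $n=2$, the converse holds.
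\end{corollary}
\begin{proof}
For $x\in\DC(v)$, choose $A$ with $\Prob(A)=t$ and $\E[x(N)\one_A]=L_t(N)$. Then $\E[x\one_A]\in\core(L_t)$ by Lemma~\ref{lem:facts}(a),(b). For the converse, apply \eqref{eq:pool} to $\B=\{\{1\},\{2\}\}$.
\end{proof}

With three players the converse fails, even if all payoffs are allowed.

\begin{example}\label{ex:three}
Let $n=3$, $a_{12}=a_{13}=a_N=1$ and $a_S=0$ otherwise. For $\varepsilon>0$, let $\mu_S=|S\cap\{2,3\}|+\varepsilon|S|$, and let $v(S)$ be uniform with lower bound $a_S$ and mean $\mu_S$. We have $(1,0,0)\in\core(a)$, the game $\mu$ is additive, and $L_t=(t-t^2)a+t^2\mu$. So the game is robustly stable.

Suppose $x\in\DC(v)$. Additivity of $\mu$ forces $\E[x_1]=\varepsilon$. Almost surely, $x_1\geq0$ and $x_1=(x_1+x_2)+(x_1+x_3)-x(N)\geq2-x(N)$. Since $x(N)$ is uniform on $[1,3+6\varepsilon]$, we get $\varepsilon\geq\E[(2-x(N))^+]=1/(4+12\varepsilon)$. Hence $\DC(v)=\emptyset$ for $\varepsilon\leq1/10$.
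\end{example}

\begin{rem}
The example also shows that balancedness of $a$ and $\mu$ remains insufficient for the SSD-core when negative $r_i$ are admitted, contrary to Proposition~8 of \cite{RC}. The reason is that the two endpoints of $x(S)$ exchange their roles when $r(S)<0$.
\end{rem}

We turn to the size of the gap. Let $v$ be nonnegative, and write $F=F_N$ and $L(t)=L_t(N)$. Note that $L(t)=0$ exactly when $t\leq F(0)$. We view $v(N)$ as a stack of layers, where layer $\kappa>0$ is paid if $v(N)>\kappa$. Put
\begin{gather*}
M_\kappa(t)=L_t\big(\min(v(N),\kappa)\big)=\int_0^\kappa(t-F(\rho))^+\,d\rho,\\
s(\kappa)=\max\{s\in[0,1]:L(s)\leq eM_\kappa(s)\}.
\end{gather*}
Thus $s(\kappa)$ is the highest level at which the layers below $\kappa$ supply a fraction $1/e$ of the tail value. It is nondecreasing in $\kappa$. We will share layer $\kappa$ according to the core of the tail game at level $s(\kappa)$. The next lemma shows that this covers a single layer of the value of any coalition.

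\begin{lemma}\label{lem:layer}
For $\alpha\in[F(0),1]$, let $g_\alpha(\kappa)=(s(\kappa)-\alpha)^+/L(s(\kappa))$, where $0/0=0$. Then for all $t\in[0,1]$,
\[
e\int_0^\infty g_\alpha(\kappa)\,(t-F(\kappa))^+\,d\kappa\ \geq\ (t-\alpha)^+.
\]
\end{lemma}
\begin{proof}
We may assume $t>\alpha$. Since $g_\alpha$ is nonincreasing in $\alpha$ and the right-hand side is continuous, we may also assume $\alpha>F(0)$. Then $L(\alpha)>0$, so $L(s)/(s-\alpha)$ attains a minimum $K>0$ over $(\alpha,1]$, say at $\tau$.

The point $\tau$ minimizes the convex function $L(s)-Ks$ on $[0,1]$. Hence $q_N\leq K$ on $(0,\tau)$ and $q_N\geq K$ on $(\tau,1)$. It follows that $M_K=L$ on $[0,\tau]$ and that $F(\kappa)\leq\tau$ for $\kappa<K$. With $\pi(\kappa)=\int_0^\kappa F(\rho)\,d\rho$, we obtain
\[
K(\tau-\alpha)=L(\tau)=M_K(\tau)=K\tau-\pi(K).
\]
So $\pi(K)=K\alpha$, and convexity of $\pi$ gives $\pi(\kappa)\leq\kappa\alpha$ for $\kappa\leq K$.

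We claim that if $0<\kappa<K$, $F(\kappa)\leq t$ and $L(t)\leq eM_\kappa(t)$, then
\begin{equation}\label{eq:key}
e\,g_\alpha(\kappa)\ \geq\ \frac{s(\kappa)-\alpha}{M_\kappa(s(\kappa))}\ \geq\ \frac{t-\alpha}{M_\kappa(t)}.
\end{equation}
The definition of $s(\kappa)$ gives $s(\kappa)\geq t$ and the first inequality. For $s\geq t$ we have $M_\kappa(s)=\kappa s-\pi(\kappa)>0$. The ratio $(s-\alpha)/(\kappa s-\pi(\kappa))$ is nondecreasing in $s$ because $\pi(\kappa)\leq\kappa\alpha$, which gives the second inequality.

Let $\psi(y)=1/y$ for $y\in[1/e,1]$ and $\psi(y)=0$ for $y<1/e$, so that $\int_0^1\psi(y)\,dy=1$.

\emph{Case $t\leq\tau$.} The function $m(\kappa)=M_\kappa(t)/L(t)$ is concave, Lipschitz and nondecreasing, with $m(0)=0$ and $m(K)=1$. Its right derivative is $m'(\kappa)=(t-F(\kappa))^+/L(t)$. For $0<\kappa<K$,
\[
e\,g_\alpha(\kappa)(t-F(\kappa))^+\geq(t-\alpha)\,\psi(m(\kappa))\,m'(\kappa),
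\]
since either \eqref{eq:key} applies or the right-hand side vanishes. Integration yields
\begin{equation}\label{eq:case1}
e\int_0^Kg_\alpha(\kappa)(t-F(\kappa))^+\,d\kappa\geq t-\alpha.
\end{equation}

\emph{Case $t>\tau$.} Now let $m(\kappa)=M_\kappa(\tau)/L(\tau)$. Since $F\leq\tau$ on $(0,K)$ and $L(\tau)=K(\tau-\alpha)$, inequality \eqref{eq:key} at level $\tau$ gives $e\,g_\alpha\geq\psi(m)/K$ on $(0,K)$. Let $\kappa_0$ be the first point with $m(\kappa_0)=1/e$, and let $\sigma=m'(\kappa_0)$, which is positive. Before $\kappa_0$ we have $\psi(m)=0$ and $m'\geq\sigma$. From $\kappa_0$ on we have $\psi(m)\geq1$ and $m'\leq\sigma$. Therefore
\[
\sigma\int_0^K(\psi(m)-1)\,d\kappa\geq\int_0^K(\psi(m)-1)\,m'\,d\kappa=\int_0^1(\psi(y)-1)\,dy=0,
\]
and so $e\int_0^Kg_\alpha\,d\kappa\geq1$. Multiplying this by $t-\tau$ and adding \eqref{eq:case1} at level $\tau$ gives \eqref{eq:case1} at level $t$.
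\end{proof}

\begin{thm}[Approximate SSD-core]\label{thm:main}
Let $(N,v)$ be nonnegative and robustly stable. Then $\DC_{1/e}(v)$ contains a payoff of the form
\[
x_i=\int_0^{v(N)}r_i(\kappa)\,d\kappa,\qquad r_i(\kappa)\geq0,\qquad\sum_{i\in N}r_i(\kappa)=1.
\]
In particular, every $x_i$ is a nonnegative nondecreasing function of $v(N)$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:char}, the correspondence $s\mapsto\core(L_s)$ has nonempty values. They are compact and the graph is closed, so there is a Borel selection $z^s\in\core(L_s)$. We have $z_i^s\geq L_s(\{i\})\geq0$. Put
\[
r_i(\kappa)=z_i^{s(\kappa)}/L(s(\kappa))
\]
if $L(s(\kappa))>0$, and $r_i(\kappa)=1/n$ otherwise.

Fix $S$ and write $r_S=\sum_{i\in S}r_i$. From $0\leq L_s(S)\leq z^s(S)\leq L(s)$ we see that $L_s(S)=0$ for $s\leq F(0)$. Hence $F_S(\rho)\geq F(0)$ for all $\rho\geq0$. The core inequality for $S$ and Lemma~\ref{lem:facts}(d) give
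\[
r_S(\kappa)\geq\frac{L_{s(\kappa)}(S)}{L(s(\kappa))}=\int_0^\infty g_{F_S(\rho)}(\kappa)\,d\rho,
\]
again with $0/0=0$. The quantile function of $x(S)$ is $s\mapsto\int_0^{q_N(s)}r_S(\kappa)\,d\kappa$, and $\kappa<q_N(s)$ exactly when $F(\kappa)<s$. By Tonelli's theorem and Lemma~\ref{lem:layer},
\[
e\,L_t(x(S))=e\int_0^\infty r_S(\kappa)(t-F(\kappa))^+\,d\kappa\geq\int_0^\infty(t-F_S(\rho))^+\,d\rho=L_t(S).
\]
Thus $x(S)\ssd v(S)/e$ by Lemma~\ref{lem:facts}(a).
\end{proof}

The constant cannot be raised, even if payoffs are arbitrary and all subgames are robustly stable. The blocks of players below, and the weighting of inequalities that ends the proof, are adapted from \cite{CKNY}.

\begin{thm}[Optimality of $1/e$]\label{thm:sharp}
For every $\gamma\in(1/e,1]$, there is a nonnegative stochastic TU-game with finitely many outcomes such that the game and all its subgames are robustly stable and $\DC_\gamma(v)=\emptyset$.
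\end{thm}
\begin{proof}
Let $N$ be the disjoint union of blocks $B_1,\dots,B_m$ with $|B_j|=j$. Put $w_0=0$ and
\[
w_k(S)=\min_{k\leq j\leq m}|S\cap B_j|,\qquad k=1,\dots,m.
\]
Then $w_{k-1}\leq w_k$ and $w_k(N)=k$. Each $w_k$ is a minimum of additive games, so all its subgames are balanced. For $\varepsilon\in(0,1)$, take events $E_1\supset\dots\supset E_{m+1}$ with $\Prob(E_k)=\varepsilon^{k-1}$, and define
\[
v(S)=\sum_{k=1}^m\big(w_k(S)-w_{k-1}(S)\big)\,\varepsilon^{1-k}\,\one_{E_k}.
\]
The numbers $\theta_k(t)=L_t(\varepsilon^{1-k}\one_{E_k})=(1-(1-t)\varepsilon^{1-k})^+$, $k\leq m$, are nonincreasing in $k$. With $\theta_{m+1}=0$, Lemma~\ref{lem:facts}(c) gives
\[
L_t=\sum_{k=1}^m\big(\theta_k(t)-\theta_{k+1}(t)\big)\,w_k.
\]
By Theorem~\ref{thm:char}, the game and all its subgames are robustly stable.

Suppose $x\in\DC_\gamma(v)$. The conditions for singletons give $x\geq0$. Only distributions matter, so we may choose the events so that $x(N)=v(N)$. For $k,j\leq m$, put $D_k=E_k\setminus E_{k+1}$ and $\delta_{kj}=\E[x(B_j)\one_{D_k}]/j\geq0$. Then
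\begin{equation}\label{eq:budget}
\sum_{j=1}^mj\,\delta_{kj}=\E[v(N)\one_{D_k}]=1-\varepsilon^k\leq1.
\end{equation}
Let $S$ consist of one player from each of $B_l,\dots,B_m$. Then $v(S)=\varepsilon^{1-l}\one_{E_l}$. The event $A=D_1\cup\dots\cup D_l$ has probability $1-\varepsilon^l$, so Lemma~\ref{lem:facts}(b) gives $\E[x(S)\one_A]\geq\gamma\,\theta_l(1-\varepsilon^l)=\gamma(1-\varepsilon)$. Averaging over all such $S$,
\begin{equation}\label{eq:cover}
\sum_{k\leq l}\ \sum_{j\geq l}\delta_{kj}\geq\gamma(1-\varepsilon).
\end{equation}
Fix a positive integer $h\leq m$, multiply \eqref{eq:cover} by $\ln\frac{l+1}{l}$, and sum over $l=h,\dots,m$. The coefficient of $\delta_{kj}$ vanishes unless $j\geq\max(h,k)$, and then it is at most
\[
\ln\frac{j+1}{k}\leq\frac{j+1}{ek}\leq\Big(1+\frac1h\Big)\frac{j}{ek}.
\]
Using \eqref{eq:budget} and $\sum_{k\leq m}1/k\leq1+\ln m$, we get
\[
\gamma(1-\varepsilon)\ln\frac{m+1}{h}\leq\frac1e\Big(1+\frac1h\Big)(1+\ln m).
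\]
Choose $\varepsilon$ and $h$ with $\gamma(1-\varepsilon)>(1+1/h)/e$. Then the inequality fails for large $m$.
\end{proof}

\subsection{Results for payoffs of type $(d,r)$}

The shares in Theorem~\ref{thm:main} vary from layer to layer. If they must be constant, no guarantee independent of $n$ is possible, even with transfer payments.

\begin{proposition}\label{prop:linear}
If $(N,v)$ is nonnegative and robustly stable, then $x_i=v(N)/n$ defines a payoff in $\DC_{1/n}(v)$. For every $\gamma\in(1/n,1]$, there is such a game with $n$ players for which $\DC_\gamma(v)$ contains no payoff of type $(d,r)$.
\end{proposition}
\begin{proof}
The first claim follows from $L_t(S)\leq L_t(N)$, shown in the proof of Theorem~\ref{thm:main}. For the second, let $\omega$ be uniform on $\{0,\dots,n\}$ and let $v(S)=\sum_{i\in S}M^i\one_{\{\omega\geq i\}}$ with $M$ large. The payoff $x_i=v(\{i\})$ lies in $\DC(v)$, so the game is robustly stable by Corollary~\ref{cor:dc}.

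A payoff of type $(d,r)$ in $\DC_\gamma(v)$ is nonnegative, so it vanishes when $v(N)=0$. It therefore equals $r\cdot v(N)$. At $t=(i+1)/(n+1)$, the condition for $\{i\}$ reads
\[
r_i\sum_{j\leq i}(i-j+1)M^j\geq\gamma M^i.
\]
For large $M$ this gives $r_i>1/n$ for all $i$, contradicting $r(N)=1$.
\end{proof}

These payoffs do much better when all values have the same shape. Fix $Z\geq0$ with mean $1$ and essential infimum $0$. We call $(N,v)$ a \emph{$Z$-game} if every $v(S)$ is distributed as $a_S+(\mu_S-a_S)Z$ with $a_S\leq\mu_S$, and we call $(N,a)$ its \emph{lower bound game}. Uniform distributions correspond to $Z=2U$. For numbers $\ell\leq d$,
\begin{equation}\label{eq:ls}
L_t\big(\ell+(d-\ell)Z\big)=(t-L_t(Z))\,\ell+L_t(Z)\,d.
\end{equation}
Both coefficients are nonnegative, $L_1(Z)=1$, and $L_t(Z)/t\to0$ as $t\to0$. Hence one such variable dominates another if and only if its parameters $\ell$ and $d$ are both at least as large.

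\begin{thm}[Robust stability of $Z$-games]\label{thm:ls}
For a $Z$-game, the following are equivalent:
\begin{enumerate}
\item[(i)] The game is robustly stable.
\item[(ii)] An unblocked division exists whenever the players maximize the expectations of strictly increasing concave utility functions.
\item[(iii)] $\core(\mu)\neq\emptyset$ and $\core(a)\neq\emptyset$.
\end{enumerate}
The equivalence remains valid if all coalitions, including $N$, may use only divisions of type $(d,r)$.
\end{thm}
\begin{proof}
In both models (i) implies (ii), because the values are bounded from below and so the last condition of Definition~\ref{def:profile} holds.

Assume (ii) in either model. Lemma~\ref{lem:common} with $\varphi=\E$ shows that $\mu$ is balanced. For $\theta>0$, the utility $-e^{-\theta s}$ induces the same preference as $\varphi(X)=-\theta^{-1}\ln\E[e^{-\theta X}]$. By the same lemma, the game $|S|\,\varphi(v(S)/|S|)$ is balanced. It converges to $a$ as $\theta\to\infty$, which proves (iii).

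Assume (iii). For arbitrary divisions, (i) follows from \eqref{eq:ls} and Theorem~\ref{thm:char}. For the restricted model, define $V(S)$ as in the proof of that theorem, using only divisions of type $(d,r)$. Compactness holds because $d$ is bounded as before and $r$ lies in a simplex. It remains to check the last hypothesis of Theorem~\ref{thm:scarf}.

A division of $v(S)$ of type $(d,r)$ is distributed as $\ell^S+(d^S-\ell^S)Z$, where $\ell^S\leq d^S$ are vectors in $\R^S$ with sums $a_S$ and $\mu_S$. Every such pair of vectors arises in this way. Given such divisions for all $S$ in a balanced collection, extend the vectors by zeros and put $\ell=\sum_S\lambda_S\ell^S$ and $d=\sum_S\lambda_Sd^S$. By convexity, player $i$ values $\ell_i+(d_i-\ell_i)Z$ at least as much as the worst of her shares. We have $\ell\leq d$, and (iii) gives $\ell(N)\leq a_N$ and $d(N)\leq\mu_N$. Raise $d$ until $d(N)=\mu_N$. Then raise $\ell$, keeping $\ell\leq d$, until $\ell(N)=a_N$, which is possible as $a_N\leq\mu_N$. By \eqref{eq:ls} no player loses, and the result describes a division of $v(N)$ of type $(d,r)$.
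\end{proof}

\begin{thm}[Approximate SSD-core of $Z$-games]\label{thm:34}
Let $(N,v)$ be a nonnegative $Z$-game with $\mu_N>0$. Let $z\in\core(a)$, $y\in\core(\mu)$ and $s=a_N/\mu_N$. Then
\[
d=(1-s)z+(1-s+s^2)y,\qquad r=y/\mu_N
\]
define a payoff in $\DC_\gamma(v)$ with $\gamma=1-s+s^2\geq3/4$. For every $Z$ and every $\gamma\in(3/4,1]$, there is a nonnegative robustly stable $Z$-game with three players for which $\DC_\gamma(v)$ contains no payoff of type $(d,r)$.
\end{thm}
\begin{proof}
The vectors $z$ and $y$ are nonnegative, $d(N)=\mu_N$ and $r(N)=1$. The payoff is distributed as $\ell+(d-\ell)Z$ with
\[
\ell=d-(\mu_N-a_N)r=(1-s)z+s^2y.
\]
Hence $\ell(S)\geq(1-s)a_S+s^2\mu_S\geq\gamma a_S$ and $d(S)\geq\gamma\mu_S$. The first claim follows from \eqref{eq:ls}.

For the second, take the $Z$-game with $a$ and $\mu$ from Example~\ref{ex:three}. A payoff of type $(d,r)$ in $\DC_\gamma(v)$ has $\ell_1+\ell_2\geq\gamma$, $\ell_1+\ell_3\geq\gamma$ and $\ell(N)=1$, so $\ell_1\geq2\gamma-1$. It also has $d_2,d_3\geq\gamma$ and $d(N)=2+3\varepsilon$, so $d_1\leq2+3\varepsilon-2\gamma$. Now $\ell_1\leq d_1$ gives $\gamma\leq\frac34(1+\varepsilon)$, which fails for small $\varepsilon$.
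\end{proof}

\begin{rem}
Normal distributions are not covered by Theorem~\ref{thm:ls}, but Theorem~\ref{thm:char} applies directly. If $v(S)\sim N(\mu_S,\sigma_S^2)$, then $L_t/t=\mu-k_t\sigma$, where $k_t$ runs through $[0,\infty)$. So the game is robustly stable if and only if $\mu$ and $-\sigma$ are balanced. For $\sigma_N>0$, this is the condition in Theorem~3 of \cite{RC} without the sign constraint on the cost core.
\end{rem}

\section{Multiple newsvendors with unknown risk aversion}

In the newsvendor game of \cite{RC}, a coalition $S$ buys at unit price $c$ and sells at unit price $p$, where $0<c<p$. Its demand $Y_S$ is uniform on $[l_S,h_S]$ with $0\leq l_S<h_S$. It places the order $q_S^*=l_S+\beta(h_S-l_S)$, $\beta=(p-c)/p$, which maximizes its expected profit, and it earns
\[
v(S)=p\min(Y_S,q_S^*)-c\,q_S^*.
\]
Their Theorem~11 involves the quantities
\[
P(S)=p\,l_S-c\,(h_S-l_S),\qquad Q(S)=(p+c)\,l_S+(p-c)\,h_S,
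\]
which they interpret as protection against demand fluctuation and as market quality. A proportional payoff $r\cdot v(N)$ lies in the SSD-core when $r(S)P(N)\geq P(S)$ and $r(S)Q(N)\geq Q(S)$ for all $S$. For robust stability, the two requirements separate.

\begin{thm}\label{thm:news}
The newsvendor game with uniform demands and orders $q_S^*$ is robustly stable if and only if $\core(P)\neq\emptyset$ and $\core(Q)\neq\emptyset$. The same holds if only divisions of type $(d,r)$ are allowed. If both cores are nonempty and $P\geq0$, then $\DC_{3/4}(v)$ contains a payoff of type $(d,r)$.
\end{thm}
\begin{proof}
Substituting $Y_S=l_S+(h_S-l_S)U$ shows that $v(S)$ is distributed as
\[
\beta P(S)+p\,(h_S-l_S)\min(U,\beta).
\]
Since $\E[\min(U,\beta)]=\beta-\beta^2/2$, this is a $Z$-game with $Z$ proportional to $\min(U,\beta)$, lower bound game $\beta P$ and mean game $\beta Q/2$. Apply Theorems~\ref{thm:ls} and~\ref{thm:34}.
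\end{proof}

Thus the newsvendors can agree under every risk-averse profile exactly when protection and market quality can each be shared in a stable way. The two need not be shared in the same proportions. For instance, if the bounds $l_S$ and $h_S$ are additive in $S$, then $P$ and $Q$ are additive and the game is always robustly stable. A proportional payoff in the SSD-core, on the other hand, then exists only if $P$ is a multiple of $Q$.

\section{Conclusion}

We compared two ways of handling unknown risk aversion in stochastic cooperative games. Stability under every risk-averse profile is equivalent to balancedness of the tail games. Nonemptiness of the SSD-core is equivalent to it for two players and strictly stronger already for three. For nonnegative games, fixing the payoff in advance preserves a fraction $1/e$ of the value of every coalition, and this is the best constant valid for all numbers of players. For payoffs of type $(d,r)$, the optimal fractions are $1/n$ in general and $3/4$ for $Z$-games.

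The results have limitations. The approximation guarantees need nonnegative values, so they say nothing about cost games or normal distributions. The games in Theorem~\ref{thm:sharp} have many players, and we have not determined the best constant for a fixed $n\geq3$. Finally, for general distributions, the necessity of balanced tail games is proved for the class of preferences in Definition~\ref{def:profile}, and for expected utility with transferable utility. For expected utility alone, the condition is always sufficient, but we have proved it necessary only for $Z$-games.

\end{document}
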